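# A short proof of the uniform consistency of spectral embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Xue and Sun bounded the uniform error of a spectral embedding by the Hilbert–Schmidt norm of the perturbation of the underlying operator. Their proof constructs an invariant subspace with the Newton–Kantorovich theorem and then shows that it is the leading one. We obtain their bound, with the same constant and under a weaker smallness condition, from one identity and the intermediate value theorem. No equation has to be solved. We also reprove their finite sample bound for normalized spectral clustering, with explicit constants and without Sobolev spaces or covering numbers.

**MSC:** 62H30, 47A55.

**Keywords:** spectral embedding, normalized spectral clustering, uniform consistency, invariant subspace.

## 1. Introduction

Many procedures for clustering and dimension reduction begin by replacing each observation with its coordinates in the top $K$ eigenvectors of a similarity matrix. Normalized spectral clustering [5] is the standard example. The eigenvectors extend to functions $\hat f_1,\dots,\hat f_K$ on the sample space, and these estimate the leading eigenfunctions $f_1,\dots,f_K$ of an integral operator. Later stages of the analysis treat the embedded points individually, which raises two questions:

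- After one common rotation, is $(\hat f_1(x),\dots,\hat f_K(x))$ close to $(f_1(x),\dots,f_K(x))$ at every point $x$?
- How fast does the largest error decrease with the sample size?

Zhao, Xue and Sun [12] answered both. The purpose of this paper is to give short proofs of their answers.

### 1.1. Main results

Here are informal versions of the two theorems. For linear maps $V,W$ from $\mathbb C^K$ to bounded functions, put

$$
\|V\|_{2\to\infty}=\sup_{\|\alpha\|_2=1}\|V\alpha\|_\infty,
\qquad
\operatorname{err}(V,W)=\inf_{Q\text{ unitary}}\|V-WQ\|_{2\to\infty}.
$$

We call $Ve_1,\dots,Ve_K$ the columns of $V$.

**Result 1 (Perturbation bound; [12, Theorem 3.2]).** *Let $T,\widetilde T$ act on a Hilbert space of bounded continuous functions. Let the columns of $V,\widetilde V$ be $L^2$-orthonormal bases of their leading $K$-dimensional invariant subspaces. Under a spectral separation condition on $T$, there are explicit $C_1,C_2>0$, independent of $\widetilde T$, such that*

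$$
\|\widetilde T-T\|_{HS}\le C_1
\quad\Longrightarrow\quad
\operatorname{err}(V,\widetilde V)\le C_2\|\widetilde T-T\|_{HS}.
$$

The proof in [12] tacitly assumes that an off-diagonal block $T_{12}$ of $T$ vanishes, as it does in both applications there. In that setting we recover the constants of [12] in full. Our proof also allows $T_{12}\ne0$, with the same $C_2$ and a modified $C_1$. Remark 3.2 gives the exact scope.

**Result 2 (Normalized spectral clustering; [12, Theorem 4.2]).** *Let the kernel be continuous, positive definite, and bounded between two positive constants, and suppose there is a gap after the $K$-th eigenvalue. There are explicit $C_4,C_5$ such that, for $n\ge C_4\tau$, the population and sample embeddings satisfy*

$$
\operatorname{err}(V,\widehat V)\le C_5\sqrt{\tau/n}
$$

*with probability at least $1-2e^{-\tau}$.*

### 1.2. Related literature

The closest work is [12], which builds on von Luxburg, Belkin and Bousquet [11] and on Rosasco, Belkin and De Vito [7]. Following Stewart [10], it describes invariant subspaces by a quadratic operator equation. It solves the equation by the Newton–Kantorovich theorem, and then locates and counts eigenvalues to show that the solution gives the leading subspace.

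Two simplifications are already available. One can solve the equation by a fixed point argument, as in [10] and the survey [1], but the solution must still be constructed and then identified. One can also estimate the difference of two spectral projections by a contour integral [7], a route suggested in [12, Section 5]. The constant then involves the contour length and a squared resolvent norm, so this does not give the $C_2$ of Result 1.

The devices we use are classical. The quadratic identity is Stewart's. For self-adjoint operators, the use of continuity along $T+tE$ to exclude large angles goes back to Davis and Kahan [2]. Seelmann [9, Lemma 2.7 and Proposition 3.3] combines it with the quadratic identity, and this is the nearest precedent for Section 3. Related arguments for non-normal matrices are in Karow and Kressner [3]. Our Lemma 2.1 is the usual polar decomposition, used as in [12, Section 3.4].

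For Result 2, passing from a kernel matrix to a covariance operator is standard [7, 13]. Schiebinger, Wainwright and Yu [8] do this for normalized spectral clustering, using the normalized kernel and an intermediate operator built from the population degrees. Our eigenvector estimate in Section 4 is the residual argument of [2].

### 1.3. Main contributions

There are two. First, we prove Result 1 by estimating the leading subspace directly. This removes the existence theorem, the derivative estimates, and the eigenvalue localization needed to identify the solution. Second, we prove Result 2 by moving the degree normalization into the weights of a covariance operator. Both operators then become self-adjoint on one space, and a single concentration inequality replaces the Sobolev estimates and the chaining argument.

### 1.4. Structure of the paper

Section 2 lists the background facts. Results 1 and 2 are stated precisely and proved in Sections 3 and 4, and Section 5 comments on them. The appendix supplements the case $T_{12}\neq0$ and is not used in either proof.

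## 2. Preliminaries and notations

### 2.1. Operator theory

An unadorned norm of an operator is its operator norm. We use $\|A\|\le\|A\|_{HS}$ and $\|BAC\|_{HS}\le\|B\|\|A\|_{HS}\|C\|$. The space of bounded continuous functions on $\mathcal X$ is $C_b(\mathcal X)$.

**Lemma 2.1.** *Let $\nu$ be a probability measure on $\mathcal X$, and let $V,W,Z:\mathbb C^K\to C_b(\mathcal X)$ be linear. Suppose that the columns of $W$ are orthonormal in $L^2(\nu)$, that $\operatorname{ran}Z\subset\operatorname{ran}W$, and that the Gram matrix $G$ of the columns of $Z$ in $L^2(\nu)$ is invertible. Then*

$$
\operatorname{err}(V,W)\le\|V\|_{2\to\infty}\|I-G^{-1/2}\|+\|V-Z\|_{2\to\infty}\|G^{-1/2}\|.
$$

*Proof.* Write $Z=WB$. Then $G=B^*B$, so $Q=BG^{-1/2}$ is unitary, and $V-WQ=V(I-G^{-1/2})+(V-Z)G^{-1/2}$. ∎

### 2.2. Spectral theory for linear operators

Let $A$ be a compact operator on a complex Hilbert space. Let $\Gamma$ be a positively oriented rectangular contour that avoids the spectrum and has $0$ outside it. The Riesz projection

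$$
\Pi=\frac1{2\pi\mathrm i}\int_\Gamma(z-A)^{-1}\,dz
$$

has finite rank and commutes with $A$. Its range is the sum of the generalized eigenspaces of the enclosed eigenvalues. The restriction of $A$ to $\ker\Pi$ has no spectrum on or inside $\Gamma$ [4, Section III.6].

If two finite rank projections satisfy $\|\Pi-\Pi'\|<1$, then $\Pi'$ maps $\operatorname{ran}\Pi$ bijectively onto $\operatorname{ran}\Pi'$. Indeed, $h=\Pi h$ and $\Pi'h=0$ give $h=(\Pi-\Pi')h$, hence $h=0$. By symmetry the two ranks agree.

We also use Weyl's inequality: the $j$-th largest eigenvalues of two compact positive operators $A,B$ differ by at most $\|A-B\|$.

### 2.3. Reproducing kernel Hilbert spaces and concentration

A continuous, symmetric, positive definite real kernel $k$ on a separable space has a separable real reproducing kernel Hilbert space (RKHS). Its elements are continuous and satisfy $g(x)=\langle g,k_x\rangle$, where $k_x=k(\cdot,x)$. The operator $k_x\otimes k_x:g\mapsto g(x)k_x$ has Hilbert–Schmidt norm $k(x,x)$.

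Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space with $\|\xi_j\|\le M$. Hoeffding's inequality in the form of Pinelis [6, Theorem 3.5] gives, with probability at least $1-2e^{-\tau}$,

$$
\Big\|\frac1n\sum_{j=1}^n\xi_j-\mathbb E\xi_1\Big\|\le M\sqrt{8\tau/n}. \tag{2.1}
$$

## 3. Uniform error bound for spectral embedding

We use the setting of [12]. Let $\mathbb P$ be a probability measure with support $\mathcal X$. Let $\mathcal H\subset C_b(\mathcal X)$ be a complex Hilbert space, of dimension greater than $K$, with $\|h\|_\infty\le c\|h\|_{\mathcal H}$. Let $T$ and $\widetilde T=T+E$ be Hilbert–Schmidt operators on $\mathcal H$ whose eigenvalues are real and non-negative. Neither is assumed self-adjoint.

The eigenvalues of $T$, listed with geometric multiplicity, satisfy

$$
\lambda_1\ge\dots\ge\lambda_K>\lambda_{K+1}\ge\dots\ge0.
$$

The columns $f_1,\dots,f_K$ of $V:\mathbb C^K\to\mathcal H$ are corresponding eigenfunctions, assumed orthonormal in $L^2(\mathbb P)$. Put

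$$
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K),\qquad v=\|V\|_{2\to\mathcal H},\qquad m=\|V\|_{2\to\infty},\qquad\varepsilon=\|E\|_{HS}.
$$

The adjoint $V^*$ is taken in $L^2(\mathbb P)$, while operator norms refer to $\mathcal H$ and to Euclidean $\mathbb C^K$. Thus $TV=V\Lambda$, $V^*V=I$ and $\|V^*\|\le c$.

On $\mathcal H_2=\{h\in\mathcal H:V^*h=0\}$, define $T_{12}=V^*T|_{\mathcal H_2}$ and $T_{22}=(I-VV^*)T|_{\mathcal H_2}$. Set $b=\|T_{12}\|_{HS}$ and

$$
\delta=\inf\big\{\|T_{22}Y-Y\Lambda\|_{HS}\ :\ Y:\mathbb C^K\to\mathcal H_2,\ \|Y\|_{HS}=1\big\}.
$$

This is the separation $\delta$ of [12], whose coordinate space $\tilde l^2$ is an isometric copy of $\mathcal H_2$. Let $\Gamma$, of length $l(\Gamma)$, be the boundary of the rectangle

$$
\tfrac12(\lambda_K+\lambda_{K+1})\le\operatorname{Re}z\le\|T\|+1,\qquad|\operatorname{Im}z|\le1,
$$

and let $\eta^{-1}=\max_{z\in\Gamma}\|(z-T)^{-1}\|$. The constants of [12] are $C_3=\max\{c,\ 1+cv,\ v(1+cv)\}$ and

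$$
C_1=\frac1{C_3}\min\Big\{\frac{\lambda_K-\lambda_{K+1}}8,\ \frac12,\ \frac\delta4,\ \frac\delta{4c},\ \frac{C_3\eta^2}{\eta+l(\Gamma)/2\pi}\Big\},
\qquad
C_2=\frac{4cC_3(m+1)}\delta.
$$

The *leading subspace* of $\widetilde T$ is the sum of the generalized eigenspaces of its $K$ largest eigenvalues, counted with algebraic multiplicity. It is well defined when these exceed all the others. The columns of $\widetilde V$ are then any $L^2(\mathbb P)$-orthonormal basis of it.

**Theorem 3.1.** *Suppose that*

$$
\delta>0,\qquad\varepsilon<\eta,\qquad4(1+cv)\Big(1+\frac{2bv}\delta\Big)\varepsilon\le\delta. \tag{3.1}
$$

*Then the leading subspace of $\widetilde T$ is well defined, and*

$$
\operatorname{err}(V,\widetilde V)\le\frac{4cv(1+cv)(m+1)}\delta\,\varepsilon\le C_2\|E\|_{HS}.
$$

*If $T_{12}=0$, then $\delta>0$, and (3.1) holds whenever $\|E\|_{HS}\le C_1$.*

**Remark 3.2 (Scope).** The statement in [12] does not list the condition $T_{12}=0$, but its proof uses it: the first display in the proof of Proposition 3.5 there omits the term $YT_{12}Y$. Some condition is necessary. Give a three-dimensional $\mathcal H$ the $L^2$ inner product, and take $K=1$ and

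$$
T=\begin{pmatrix}1&1\\0&1\end{pmatrix}\oplus0,\qquad
\widetilde T=\begin{pmatrix}1&1\\\varepsilon&1\end{pmatrix}\oplus0.
$$

Here $\delta=0$. The leading eigenvector of $\widetilde T$ is proportional to $(1,\sqrt\varepsilon,0)$, so no bound linear in $\varepsilon$ holds.

When $T_{12}\ne0$ and $\delta>0$, a case outside the proof in [12], Theorem 3.1 gives $C_2$ on the range (3.1). The appendix also gives $C_2$ on the whole range $\varepsilon\le C_1$ if $\delta\le l(\Gamma)/2\pi$, for example if $\lambda_K-\lambda_{K+1}\le1$. If both $T_{12}\ne0$ and $\delta>l(\Gamma)/2\pi$, we obtain the range $\varepsilon\le C_1/2\pi$ and do not claim the full radius $C_1$.

The proof has three steps. Step one follows the spectral subspace of $T+tE$ from $t=0$ to $t=1$ and measures its slope over $\operatorname{ran}V$. Step two derives a quadratic inequality for the slope. Step three finds a small value that the inequality forbids, which the slope therefore cannot pass.

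### 3.1. Step one: follow the leading subspace

For $h\in\mathcal H\setminus\{0\}$, define the slope

$$
\varphi(h)=\frac{\|h-VV^*h\|_{\mathcal H}}{\|V^*h\|_2}\in[0,\infty].
$$

The numerator and denominator never vanish together, so $\varphi$ is continuous as a map into $[0,\infty]$.

**Lemma 3.3.** *Suppose $\delta>0$ and $\varepsilon<\eta$. For $0\le t\le1$, the Riesz projection $\Pi_t$ of $T+tE$ along $\Gamma$ exists, and its range $S_t$ has dimension $K$. Moreover, $S_0=\operatorname{ran}V$, the space $S_1$ is the leading subspace of $\widetilde T$, and*

$$
\theta(t)=\max_{h\in S_t\setminus\{0\}}\varphi(h)
$$

*is a continuous map from $[0,1]$ to $[0,\infty]$.*

*Proof.* On $\Gamma$ we have $\|t(z-T)^{-1}E\|\le\varepsilon/\eta<1$. By the Neumann series, $\Pi_t$ exists and is norm continuous in $t$. For $t$ near $s$, it therefore maps $S_s$ bijectively onto $S_t$. Hence $\dim S_t$ is constant. Also, $\theta(t)$ is the maximum of the jointly continuous function $\varphi(\Pi_th)$ over the compact unit sphere of $S_s$, so $\theta$ is continuous.

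To find $S_0$, suppose $(T-\lambda_i)h\in\operatorname{ran}V$ with $i\le K$. Then $g=h-VV^*h$ satisfies $T_{22}g=\lambda_ig$. Testing $\delta>0$ on $Y\alpha=\alpha_ig$ gives $g=0$, so $h\in\operatorname{ran}V$. By induction, all generalized eigenvectors for $\lambda_i$ lie in $\operatorname{ran}V$. Thus $S_0=\operatorname{ran}V$.

Finally, $\eta\le1$ because $\lambda_1+\mathrm i\in\Gamma$. The eigenvalues of $\widetilde T$ are therefore real numbers below $\|T\|+1$. So $\Gamma$ encloses exactly those above $(\lambda_K+\lambda_{K+1})/2$, and $S_1$ is the leading subspace. ∎

### 3.2. Step two: an inequality for the slope

**Lemma 3.4.** *If $\theta=\theta(t)$ is finite, then $S_t=\operatorname{ran}(V+Y)$ for some $Y:\mathbb C^K\to\mathcal H_2$ with $\|Y\|=\theta$, and*

$$
\delta\theta\le\big(1+c(v+\theta)\big)(v+\theta)\,\varepsilon+b\theta^2. \tag{3.2}
$$

*Proof.* Since $\theta$ is finite, $V^*:S_t\to\mathbb C^K$ is injective, hence bijective. Let $Z$ be its inverse and put $Y=Z-V$. Then $V^*Y=0$ and $\varphi(Z\alpha)=\|Y\alpha\|_{\mathcal H}/\|\alpha\|_2$, so $\|Y\|=\theta$.

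The operator $I-ZV^*=I-VV^*-YV^*$ vanishes on $S_t$. By invariance, $S_t$ contains the range of

$$
(T+tE)Z-Z\Lambda=TY-Y\Lambda+tEZ.
$$

Applying $I-ZV^*$ to the right side gives

$$
T_{22}Y-Y\Lambda=-t(I-ZV^*)EZ+YT_{12}Y.
$$

The left side has Hilbert–Schmidt norm at least $\delta\|Y\|_{HS}\ge\delta\theta$. Bounding the right side with $\|Z\|\le v+\theta$ and $\|V^*\|\le c$ proves (3.2). ∎

### 3.3. Step three: apply the intermediate value theorem

*Proof of Theorem 3.1.* We may assume $\varepsilon>0$. Put

$$
r=\frac{4v(1+cv)\varepsilon}{\delta},\qquad u=\frac rv.
$$

The last condition in (3.1) says that $u+2br/\delta\le1$. In particular $0<u\le1$. If $\theta(t)=r$ for some $t$, then (3.2) gives

$$
\delta r<(1+cv)v\varepsilon(1+u)^2+br^2
=\frac{\delta r}4(1+u)^2+br^2
\le\frac{\delta r}2\Big(1+u+\frac{2br}\delta\Big)\le\delta r,
$$

which is impossible. Since $\theta$ is continuous and $\theta(0)=0$, we conclude that $\theta(1)<r$.

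Take $Z=V+Y$ from Lemma 3.4 at $t=1$. Then $\|V-Z\|_{2\to\infty}\le cr$. Since $V^*Z=I$, we have

$$
\|\alpha\|_2\le\|Z\alpha\|_{L^2(\mathbb P)}\le(1+cr)\|\alpha\|_2.
$$

The Gram matrix of $Z$ therefore satisfies $\|G^{-1/2}\|\le1$ and $\|I-G^{-1/2}\|\le cr$. Lemma 2.1 gives $\operatorname{err}(V,\widetilde V)\le(m+1)cr$, which is the asserted bound.

Now suppose $T_{12}=0$. Then $T_{22}=T|_{\mathcal H_2}$ is compact and has none of $\lambda_1,\dots,\lambda_K$ as an eigenvalue, since their eigenspaces lie in $\operatorname{ran}V$. By the Fredholm alternative, each $T_{22}-\lambda_i$ is bounded below. The $i$-th column of $T_{22}Y-Y\Lambda$ is $(T_{22}-\lambda_i)Ye_i$, so $\delta>0$. The rest of (3.1) follows from $b=0$, $C_1<\eta$ and $4(1+cv)C_1\le4C_3C_1\le\delta$. ∎

## 4. Application to normalized spectral clustering

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ and empirical measure $\mathbb P_n$. For a kernel $k$, the degree functions are $d(x)=\int k(x,y)\,d\mathbb P(y)$ and $d_n(x)=\int k(x,y)\,d\mathbb P_n(y)$. The normalized Laplacian operator on $L^2(\mathbb P)$ and its sample version are

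$$
(Tf)(x)=\int\frac{k(x,y)f(y)}{\sqrt{d(x)d(y)}}\,d\mathbb P(y),
\qquad
L_n=\Big[\frac{k(X_i,X_j)}{n\sqrt{d_n(X_i)d_n(X_j)}}\Big]_{i,j=1}^n.
$$

List their eigenvalues $\lambda_i$ and $\hat\lambda_i$ in non-increasing order, padded with zeros. Let $f_i$ be corresponding real orthonormal eigenfunctions of $T$, defined at every point by $f_i=Tf_i/\lambda_i$ for $i\le K$. Let $w_i$ be corresponding real eigenvectors of $L_n$, orthonormal for $\langle a,a'\rangle_n=\frac1n\sum_ja_ja'_j$. When $\hat\lambda_i>0$, extend $w_i$ to

$$
\hat f_i(x)=\frac1{n\hat\lambda_i}\sum_{j=1}^n\frac{k(x,X_j)\,w_{ij}}{\sqrt{d_n(x)d_n(X_j)}}.
$$

Then $\hat f_i(X_j)=w_{ij}$, so these functions are orthonormal in $L^2(\mathbb P_n)$. Let $V$ and $\widehat V$ have columns $f_1,\dots,f_K$ and $\hat f_1,\dots,\hat f_K$.

**Theorem 4.1.** *Under the assumptions below, let $\tau>0$ and $n\ge1024\,\tau/(\kappa^6\gamma^2)$. With probability at least $1-2e^{-\tau}$, we have $\hat\lambda_K>0$ and*

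$$
\operatorname{err}(V,\widehat V)\le\frac{48}{\kappa^{7/2}\gamma\sqrt{\lambda_K}}\sqrt{\frac\tau n}.
$$

**General Assumptions.** *The space $\mathcal X$ is a separable metric space and $\mathbb P$ is a Borel probability measure. The kernel is continuous, symmetric and positive definite, with $0<\kappa_l\le k\le\kappa_u<\infty$. The gap $\gamma=\lambda_K-\lambda_{K+1}$ is positive. We write $\kappa=\kappa_l/\kappa_u$.*

These conditions all hold in [12, Section 4], so Theorem 4.1 contains Theorem 4.2 of that paper.

### 4.1. Overview of the proof

Part one transfers both eigenproblems to self-adjoint operators on the RKHS $\mathcal K$ of $k$. Part two shows that these operators are close. Part three projects the population eigenvectors onto the sample eigenspace and applies Lemma 2.1. Self-adjointness makes the path of Section 3 unnecessary here.

Rescaling $k$ changes neither embedding, so we assume $\kappa_u=1$. Then $d,d_n\ge\kappa$, $\|k_x\|_{\mathcal K}\le1$ and $\|g\|_\infty\le\|g\|_{\mathcal K}$. For maps with real columns, the $2\to\infty$ norm is the same over $\mathbb R^K$ and $\mathbb C^K$, so we work over $\mathbb R$.

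### 4.2. Part one: weighted covariance operators

Define $J:\mathcal K\to L^2(\mathbb P)$ and $J_n:\mathcal K\to(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$ by

$$
Jg=g/\sqrt d,\qquad(J_ng)_j=g(X_j)/\sqrt{d_n(X_j)}.
$$

The reproducing property gives

$$
J^*f=\int\frac{f(y)k_y}{\sqrt{d(y)}}\,d\mathbb P(y),\qquad
J_n^*a=\frac1n\sum_j\frac{a_jk_{X_j}}{\sqrt{d_n(X_j)}}.
$$

Hence $T=JJ^*$ and $L_n=J_nJ_n^*$. Their non-zero eigenvalues, with multiplicities, are respectively those of the positive operators

$$
A=J^*J=\int\frac{k_y\otimes k_y}{d(y)}\,d\mathbb P(y),\qquad
A_n=J_n^*J_n=\frac1n\sum_j\frac{k_{X_j}\otimes k_{X_j}}{d_n(X_j)}.
$$

The corresponding eigenvectors are $g_i=J^*f_i/\lambda_i$ and $\hat g_i=J_n^*w_i/\hat\lambda_i$. At every point of $\mathcal X$,

$$
f_i=g_i/\sqrt d,\qquad\hat f_i=\hat g_i/\sqrt{d_n}. \tag{4.1}
$$

Let $U:\mathbb R^K\to\mathcal K$ have columns $g_1,\dots,g_K$. With the adjoint taken in $\mathcal K$, the identity $JJ^*=T$ gives $U^*U=\operatorname{diag}(1/\lambda_1,\dots,1/\lambda_K)$. Therefore

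$$
U^*AU=I,\qquad\|U\|=\lambda_K^{-1/2},\qquad\|V\|_{2\to\infty}\le(\kappa\lambda_K)^{-1/2}. \tag{4.2}
$$

### 4.3. Part two: concentration

**Lemma 4.2.** *Put $\varepsilon=8\kappa^{-3}\sqrt{\tau/n}$. With probability at least $1-2e^{-\tau}$,*

$$
\|d_n-d\|_\infty\le\kappa^2\varepsilon/2
\qquad\text{and}\qquad
\|A_n-A\|_{HS}\le\varepsilon.
$$

*Proof.* The vectors $\xi_j=\big(k_{X_j},\ k_{X_j}\otimes k_{X_j}/d(X_j)\big)$ in $\mathcal K\oplus HS(\mathcal K)$ have mean $(d,A)$ and norm at most $\sqrt2/\kappa$. By (2.1), with the stated probability, each component of their average is within $4\kappa^{-1}\sqrt{\tau/n}=\kappa^2\varepsilon/2$ of its mean.

The first component is $d_n$, which gives the first bound. The second component differs from $A_n$ in Hilbert–Schmidt norm by at most

$$
\|1/d_n-1/d\|_\infty\le\kappa^{-2}\|d_n-d\|_\infty\le\varepsilon/2.
$$

Since $\kappa\le1$, the second bound follows. ∎

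### 4.4. Part three: project and orthonormalize

*Proof of Theorem 4.1.* Work on the event of Lemma 4.2. The condition on $n$ says that $\rho=\varepsilon/\gamma\le1/4$. Weyl's inequality gives $\hat\lambda_K>0$ and $\hat\lambda_{K+1}\le\lambda_K-\gamma/2$.

Let $N$ be the orthogonal projection of $\mathcal K$ onto $\{\hat g_1,\dots,\hat g_K\}^\perp$. It commutes with $A_n$, and $0\le A_n\le\lambda_K-\gamma/2$ on its range. For $i\le K$ we have $(\lambda_i-A_n)Ng_i=N(A-A_n)g_i$, so

$$
\|NU\|\le\|NU\|_{HS}\le\frac2\gamma\|(A-A_n)U\|_{HS}\le\frac{2\rho}{\sqrt{\lambda_K}}. \tag{4.3}
$$

Set $Z=d_n^{-1/2}(I-N)U$. By (4.1), $\operatorname{ran}Z\subset\operatorname{ran}\widehat V$. Its Gram matrix in $L^2(\mathbb P_n)$ is

$$
G=U^*(I-N)A_n(I-N)U=I+U^*(A_n-A)U-(NU)^*A_nNU.
$$

By (4.2), (4.3) and $\gamma\le\lambda_K$, we get $\|G-I\|\le\rho+4\rho^2\le2\rho\le1/2$. Since $|1-x^{-1/2}|\le|1-x|$ for $x\ge1/2$, it follows that

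$$
\|I-G^{-1/2}\|\le2\rho,\qquad\|G^{-1/2}\|\le\sqrt2.
$$

Next, $\gamma\le\|A\|\le1/\kappa$, so $\kappa\varepsilon\le\rho$. Thus

$$
\|d^{-1/2}-d_n^{-1/2}\|_\infty\le\tfrac12\kappa^{-3/2}\|d-d_n\|_\infty\le\frac{\rho}{4\sqrt\kappa},
$$

and consequently

$$
\|V-Z\|_{2\to\infty}\le\|d^{-1/2}-d_n^{-1/2}\|_\infty\|U\|+\kappa^{-1/2}\|NU\|\le\frac{9\rho}{4\sqrt{\kappa\lambda_K}}.
$$

Lemma 2.1 with $\nu=\mathbb P_n$ now yields

$$
\operatorname{err}(V,\widehat V)\le\Big(2+\frac{9\sqrt2}4\Big)\frac\rho{\sqrt{\kappa\lambda_K}}\le\frac{6\rho}{\sqrt{\kappa\lambda_K}}.
$$

Substituting $\rho=8\kappa^{-3}\gamma^{-1}\sqrt{\tau/n}$ completes the proof. ∎

## 5. Discussion

The two spectral quantities in Theorem 3.1 have separate roles. The resolvent bound $\eta$ ensures that the leading subspace moves continuously, and the separation $\delta$ limits how far it moves. We never estimate the size of the contour integral, which is why $l(\Gamma)$ does not appear in (3.1).

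In Section 4, the operator $A_n$ determines both the sample eigenvectors and the empirical inner product. One bound on $A_n-A$ therefore controls the eigenspace and its normalization, and no separate uniform law of large numbers is needed. All matrices in that proof are real, so the aligning matrix from Lemma 2.1 is real orthogonal. For spectral clustering, this confirms an expectation expressed in [12, Section 5].

The lower bound on $k$ was used only to bound the degrees from below. If we replace $d$, $d_n$ and $\kappa$ by $1$, the proof applies to any continuous positive definite kernel with $k(x,x)\le1$ and a positive eigengap. This gives the kernel PCA bound of [12, Appendix B].

## Appendix A. A range that does not involve $T_{12}$

We return to the notation of Section 3 and prove the last claims of Remark 3.2.

**Proposition A.1.** *Let $T_{12}$ be arbitrary. If $\delta>0$ and*

$$
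\varepsilon\le\min\Big\{\frac\delta{4cC_3},\ \frac{\eta^2}{\eta+\delta}\Big\}, \tag{A.1}
$$

*then $\operatorname{err}(V,\widetilde V)\le C_2\varepsilon$.*

*Proof.* Since $\varepsilon<\eta$, Lemma 3.3 applies. On $\Gamma$, the resolvents $R(z)=(z-T)^{-1}$ and $\widetilde R(z)=(z-\widetilde T)^{-1}$ satisfy

$$
\|\widetilde R\|\le\frac1{\eta-\varepsilon},\qquad
\|\widetilde R-R\|=\|\widetilde RER\|\le\frac\varepsilon{\eta(\eta-\varepsilon)}\le\frac1\delta.
$$

Let $N$ be the $\mathcal H$-orthogonal projection with kernel $S_1$. Put $F=N\widetilde R$ and $F_0=(I-VV^*)R$. Because $F=N\widetilde R(I-\Pi_1)$ and $F_0=(I-VV^*)R(I-\Pi_0)$, both extend holomorphically inside $\Gamma$. The identities

$$
F(z)(z-\widetilde T)=N,\qquad(z-T_{22})F_0(z)=I-VV^*
$$

persist there. For $i\le K$, the second gives $\|F_0(\lambda_i)\|\le(1+cv)/\delta$. The first gives $Nf_i=-F(\lambda_i)Ef_i$, and hence

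$$
\|NV\|\le\|NV\|_{HS}\le v\varepsilon\max_{i\le K}\|F(\lambda_i)\|. \tag{A.2}
$$

The maximum principle for $F$ yields $\|NV\|\le v\varepsilon/(\eta-\varepsilon)$. Consequently, on $\Gamma$,

$$
\|F-NF_0\|=\|N(\widetilde R-R)+NVV^*R\|\le\frac{(1+cv)\varepsilon}{\eta(\eta-\varepsilon)}\le\frac{1+cv}\delta.
$$

The maximum principle for $F-NF_0$ now gives $\|F(\lambda_i)\|\le2(1+cv)/\delta$. By (A.2),

$$
s:=c\|NV\|\le2cC_3\varepsilon/\delta\le1/2.
$$

The map $Z=V-NV$ has range in $S_1$ and satisfies $\|V-Z\|_{2\to\infty}\le s$. If $G$ is its Gram matrix in $L^2(\mathbb P)$, the eigenvalues of $G^{1/2}$ lie in $[1-s,1+s]$. Lemma 2.1 gives

$$
\operatorname{err}(V,\widetilde V)\le(m+1)\frac{s}{1-s}\le2(m+1)s\le C_2\varepsilon.\qquad∎
$$

It remains to compare (A.1) with $C_1$. Since $T$ is block triangular with diagonal blocks $\Lambda$ and $T_{22}$, the number $\lambda_{K+1}$ lies in the spectrum of $T_{22}$. Hence

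$$
\delta\le\lambda_K-\lambda_{K+1}\le l(\Gamma)-6.
$$

The right side of (A.1) is therefore always at least $C_1/2\pi$. It is at least $C_1$ when $\delta\le l(\Gamma)/2\pi$. This includes every $T$ with $\lambda_K-\lambda_{K+1}\le1$, since then $l(\Gamma)\ge\delta+6\ge7\delta$.
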